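# Estimability of Joint Expectations over Potential Outcomes: Exact Rates for Every Bounded Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Comonotonicity and countercomonotonicity each identify the joint expectation $\mathbb E[g(Y_1,Y_0)]$ for every bounded function $g$. We ask which of these identified quantities can be estimated, and how fast, when the outcomes may be discrete, continuous, or mixed. For every bounded Borel $g$, we determine the minimax risk up to universal constants. With $N$ subjects per arm, it is the largest average increment of $g$ along a monotone staircase with $\sqrt N$ steps. Infinite staircases give a necessary and sufficient condition for a prescribed rate to hold at each fixed distribution. In particular, the mean of a function of the individual causal effect is root-$N$ estimable under comonotonicity exactly when the function is locally Lipschitz. Under countercomonotonicity, the exact condition is locally bounded variation. We also treat exceptions to comonotonicity and observational data.

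## 1 Introduction

Many measures of effect heterogeneity are joint expectations $\mathbb E[g(Y_1,Y_0)]$ over potential outcomes (POs). Examples are the moments and distribution functions of the individual causal difference effect (ICDE) $Y_1-Y_0$ and the individual causal ratio effect (ICRE) $Y_1/Y_0$. Kawakami and Tian (2026) identify all of them, for any type of outcome, under comonotonicity or countercomonotonicity. They also propose an estimator based on inverse transform sampling (ITS).

Their Theorem 5 gives this estimator a root-$N$ rate when $g$ is Lipschitz and the outcomes have compact supports. However, several of their motivating examples are not Lipschitz, including the probability of benefit $\mathbb P(Y_1>Y_0)$. Moreover, an increasing recoding of the outcomes leaves the estimation problem unchanged but can destroy Lipschitz continuity. The exact condition must therefore depend only on the order of the outcomes. This leads to our question:

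> *For which $g$ can the identified joint expectation be estimated without assumptions on the marginals, and at what rate?*

We answer it for all bounded Borel $g$. Table 1 places the answer among earlier results.

**Table 1: Results on estimating the comonotonic joint expectation.**

| Research | Function $g$ | Marginals | Result |
|---|---|---|---|
| Hodges (1955) | $\mathbb I(y_1>y_0)$ | Equal and continuous | Exact law of the plug-in estimator |
| Berthet et al. (2017) | Smooth and submodular | Smooth, with tail conditions | Central limit theorem |
| Kawakami and Tian (2026) | Lipschitz | Compact supports | Root-$N$ upper bound |
| Theorems 1 and 2 here | Bounded Borel | Arbitrary | Matching upper and lower bounds |

The paper makes four contributions:

- We find the minimax error for every $g$, all sample sizes and all small error probabilities, with no logarithmic gap (Theorem 1).
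- We characterize the rates attainable at every fixed pair of marginals (Theorem 2). This replaces Lipschitz continuity by a necessary and sufficient condition.
- We evaluate these criteria for events, functions of ICDE and ICRE, and sharp bounds (Corollaries 1–3). For instance, with $K$ outcome levels, estimating the probability of benefit under comonotonicity takes on the order of $K^2$ subjects.
- We show that the same quantity measures sensitivity to exceptions to comonotonicity, and we give a doubly robust estimator for covariates of any dimension (Theorems 3 and 4).

All proofs are in Appendix A.

## 2 Notation and Background

For $x\in\{0,1\}$, the PO $Y_x$ takes values in a nonempty set $\Omega_x\subseteq\mathbb R$ that is closed or an interval. Its cumulative distribution function (CDF) is $F_x$, and $Q_x(u)=\inf\{y:F_x(y)\ge u\}\in\Omega_x$ for $0<u<1$. We write $F=(F_1,F_0)$ and $\operatorname{osc}f=\sup f-\inf f$. Unless stated otherwise, $g:\Omega_1\times\Omega_0\to\mathbb R$ is bounded and Borel.

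**Identified quantities.** The POs are comonotonic if they are distributed as $(Q_1(U),Q_0(U))$ with $U$ uniform on $(0,1)$. Equivalently, their law is concentrated on a set that is totally ordered coordinatewise. Their joint expectation is then

$$T(F)=\mathbb E^U[g]=\int_0^1 g(Q_1(u),Q_0(u))\,du .$$

Under countercomonotonicity it is $\mathbb E^L[g]=\int_0^1g(Q_1(u),Q_0(1-u))\,du$. This is the comonotonic expectation of the reflected function $g(y,-z)$ for the pair $(Y_1,-Y_0)$. Every theorem below therefore applies to $\mathbb E^L$ after reflection.

**Estimators.** We observe independent i.i.d. samples of sizes $N_1$ and $N_0$ from $F_1$ and $F_0$. The plug-in estimator is $\hat T=T(\hat F_1,\hat F_0)$, where $\hat F_x$ is the empirical CDF.

For each control observation $y$, the ITS estimator draws $V$ uniformly from $(\hat F_0(y-),\hat F_0(y))$. It then averages the values $g(\hat Q_1(V),y)$. Given the data, these $N_0$ values are independent and their average has mean $\hat T$. Hence

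$$\mathbb E|\hat T_{\rm ITS}-\hat T|\le \frac{\sup_z\operatorname{osc}g(\cdot,z)}{2\sqrt{N_0}}. \tag{1}$$

**Standard inequalities.** For $t>0$ and bounded Borel $f$, each of the events

$$\|\hat F_x-F_x\|_\infty>\frac{t}{\sqrt{N_x}},\qquad \Big|\int f\,d(\hat F_x-F_x)\Big|>\frac{t\operatorname{osc}f}{\sqrt{N_x}} \tag{2}$$

has probability at most $2e^{-2t^2}$ (Massart, 1990; Hoeffding, 1963). For any laws $P,P'$ and event $A$, the inequality of Bretagnolle and Huber (1979) gives

$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}. \tag{3}$$

## 3 Staircase Variation

We first define the quantity that determines all the rates.

**Definition 1 (Staircase).** A staircase with $k$ steps for arm 1 consists of points $a_0,\dots,a_k\in\Omega_1$ and levels $b_1,\dots,b_k\in\Omega_0$. The two sequences are both nondecreasing or both nonincreasing. Its increments and sum are

$$D_i=g(a_i,b_i)-g(a_{i-1},b_i),\qquad S=D_1+\dots+D_k .$$

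Staircases for arm 0 are obtained by exchanging the two arguments of $g$. An infinite staircase is given by two infinite sequences of this kind.

Reversing a finite staircase only changes the sign of $S$. If one staircase ends before another begins in both coordinates, they can be joined by one extra step.

**Definition 2 (Staircase variation and modulus).** Let $\Lambda_x(k)$ be the supremum of $|S|$ over staircases with $k$ steps for arm $x$. For $\varepsilon>0$, let

$$\omega_x(\varepsilon)=\sup_{k\ge1}\ \min\{\varepsilon,1/k\}\,\Lambda_x(k).$$

The sequence $\Lambda_x$ is nondecreasing and subadditive. The modulus $\omega_x$ is nondecreasing, and $\omega_x(\lambda\varepsilon)\le\lambda\omega_x(\varepsilon)$ for $\lambda\ge1$. Subadditivity gives $\Lambda_x(j)\le\lceil j/k\rceil\Lambda_x(k)$, so

$$\frac{\Lambda_x(k)}k\le\omega_x(\varepsilon)\le\frac{2\Lambda_x(k)}k\qquad\text{for }\varepsilon\le1\text{ and }k=\lceil1/\varepsilon\rceil. \tag{4}$$

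A *rectangle* is given by $a\le a'$ in $\Omega_1$ and $b\le b'$ in $\Omega_0$. Its *cross difference* is

$$\Delta=g(a',b')-g(a,b')-g(a',b)+g(a,b).$$

A *chain* is a sequence of rectangles in which the upper corner of each is coordinatewise at most the lower corner of the next. An infinite chain may run upward or downward.

### 3.1 Why do staircases matter?

Under comonotonicity, moving a little mass from the bottom of one marginal to its top rematches the subjects in between. The resulting changes in $g$ add up along a staircase.

**Lemma 1.** *Take a staircase for arm $x$ with $k$ steps and sum $S$, and let $0<\delta\le1/(2k)$. There are two comonotonic laws $P^+,P^-$, finitely supported in the box spanned by the staircase, with*
$$\mathbb E_{P^+}[g]-\mathbb E_{P^-}[g]=\delta S .$$
*Their marginals for arm $1-x$ agree, and their marginals for arm $x$ have KL divergence at most $4\delta^2$.*

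Staircases also control cross differences.

**Lemma 2.** *For a chain of $j$ rectangles and either arm $x$, there are two staircases with $2j-1$ steps whose sums differ by $\sum_i|\Delta_i|$. Hence $\sum_i|\Delta_i|\le2\Lambda_x(2j-1)$.*

The main step is to show that the rematching in Lemma 1 is the only source of difficulty. Near any pair of marginals, the joint expectation is close to a sum of two ordinary means, however irregular $g$ may be.

**Lemma 3 (Local separability).** *For any $F$ and $\varepsilon>0$, there are Borel functions $\varphi_1,\varphi_0$, built from $g$ and finitely many quantiles of $F$, with the following properties. Put $R(y,z)=g(y,z)-\varphi_1(y)-\varphi_0(z)$.*

*(A). $\min\{\varepsilon',1\}\operatorname{osc}\varphi_x\le\omega_x(\varepsilon')$ for all $0<\varepsilon'\le\varepsilon$.*

*(B). $\min\{\varepsilon,1\}\|R\|_\infty\le2\min_x\omega_x(\varepsilon)$.*

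*(C). If $\|F_x'-F_x\|_\infty\le\varepsilon$ for both arms, then*
$$\Big|T(F')-\int\varphi_1\,dF_1'-\int\varphi_0\,dF_0'\Big|\le32\min_x\omega_x(\varepsilon).$$

## 4 Estimability of Joint Expectations over POs

For $t>0$, put

$$r(t)=\omega_1\big(t/\sqrt{N_1}\big)+\omega_0\big(t/\sqrt{N_0}\big).$$

**Theorem 1 (Minimax error).** *The following statements hold for every bounded Borel $g$, all $N_1,N_0\ge1$ and all $t>0$.*

*(A). For every $F$, $\ \mathbb P\big(|\hat T-T(F)|>65\,r(t)\big)\le8e^{-2t^2}$.*

*(B). For every estimator $\tilde T$, some $F$ satisfies $\ \mathbb P\big(|\tilde T-T(F)|\ge r(t)/9\big)\ge\frac14e^{-t^2}$.*

*(C). Consequently,*
$$\frac{r(1)}{100}\le\inf_{\tilde T}\sup_F\mathbb E|\tilde T-T(F)|\le\sup_F\mathbb E|\hat T-T(F)|\le83\,r(1).$$

By (4), the minimax risk with $N$ subjects per arm is of order

$$\frac{\Lambda_1(\lceil\sqrt N\rceil)+\Lambda_0(\lceil\sqrt N\rceil)}{\sqrt N}.$$

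Thus a uniformly consistent estimator exists exactly when $\Lambda_x(k)=o(k)$ for both arms. A uniform root-$N$ rate is possible exactly when both sequences are bounded. The plug-in estimator always attains the optimal order. By (1), so does ITS when $N_0\ge N_1$.

The guarantee of Kawakami and Tian (2026) is stated for fixed marginals. A minimax lower bound does not address that setting, because its hard distribution may change with $N$. The next theorem does.

Call $\rho:(0,1]\to(0,\infty)$ a *rate function* if $\rho$ is nondecreasing and $\rho(\varepsilon)/\varepsilon$ is nonincreasing. Examples are $\rho(\varepsilon)=\varepsilon^\beta$ with $0<\beta\le1$.

**Theorem 2 (Rates at fixed marginals).** *For every bounded Borel $g$ and rate function $\rho$, the following are equivalent.*

*(i). With $N_1=N_0=N$, some sequence of estimators has error $O_p(\rho(N^{-1/2}))$ at every fixed $F$.*

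*(ii). For every $F$, there is a constant $C$ such that, for all sample sizes, both $\hat T$ and $\hat T_{\rm ITS}$ have expected absolute error at most $C\{\rho(N_1^{-1/2})+\rho(N_0^{-1/2})\}$.*

*(iii). Every infinite staircase, for either arm, satisfies*
$$\sup_{n\ge0,\ k\ge1}\frac{|D_{n+1}+\dots+D_{n+k}|}{k\,\rho(1/k)}<\infty. \tag{5}$$

For $\rho(\varepsilon)=\varepsilon$, the root-$N$ rate holds at every $F$ **if and only if each infinite staircase has bounded partial sums**. By Theorem 1, it holds uniformly if and only if one bound serves all staircases.

### 4.1 Comparison with previous results

**Lipschitz functions.** If $g$ is Lipschitz on a compact box, then $|S|$ is at most a constant times $|a_k-a_0|$. Theorem 5 of Kawakami and Tian (2026) is therefore a special case of Theorem 2.

**Empirical optimal transport.** For submodular $g$, $T(F)$ is an optimal transport cost. Berthet et al. (2017) prove asymptotic normality for smooth costs and marginals. They allow unbounded costs, which we do not. Manole and Niles-Weed (2021) and Hundrieser et al. (2022) obtain rates for transport costs under smoothness conditions. For general $g$, the comonotonic coupling is not an optimizer, and transport duality does not apply. The functions in Lemma 3 are modeled on the potentials of the north-west corner rule (see Hoffman, 1963), but they need not be dual feasible.

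**Galton's statistic.** For $g=\mathbb I(y_1>y_0)$ and equal sample sizes, $N\hat T$ is Galton's rank-order statistic. It is uniform on $\{0,\dots,N\}$ when $F_1=F_0$ is continuous (Hodges, 1955). Its asymptotics for other marginals are studied by del Barrio et al. (2022). The irregularity of this one statistic is thus classical. Our results concern every $g$ and every estimator.

**Lower-bound methods.** Describing minimax rates by a modulus goes back to Donoho and Liu (1991). We use the standard two-point method and the random-sign method for lower bounds at a fixed distribution (Antos and Lugosi, 1998). The contrast between finite and infinite obstructions parallels universal learning (Bousquet et al., 2021). To our knowledge, the staircase criteria and their matching upper bounds are new.

## 5 Rates for Specific Joint Expectations

### 5.1 Probabilities of joint events

Let $g$ be the indicator of a Borel set $A$. Call a rectangle *active* if $\Delta\neq0$, and let $d$ be the supremum of the lengths of chains of active rectangles. If $d=0$, then $g$ is separable, so we assume $1\le d\le\infty$.

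**Corollary 1.** *(A). Up to universal constants, the minimax risk for $\mathbb E^U[g]$ is*
$$\min\Big\{1,\ \frac{d}{\sqrt{\min\{N_1,N_0\}}}\Big\}.$$

*(B). If there is no infinite chain of active rectangles, then $\hat T$ and $\hat T_{\rm ITS}$ have the root-$N$ rate at every $F$. If there is one, then no estimator satisfies Theorem 2(i) for any rate function with $\rho(0+)=0$.*

For events, there is therefore nothing between the root-$N$ rate and the absence of any rate. The conditions in the two parts differ. For example, the set $\{(n+\frac i{2n},-n+\frac i{2n}):n\ge1,\ 1\le i\le n\}\subset\mathbb R^2$ has $d=\infty$ but no infinite active chain.

**Probability of benefit.** Let both outcomes take values in $\{1,\dots,K\}$, $K\ge2$, and let $A=\{y_1>y_0\}$. The squares $[i,i+1]^2$ form a longest active chain, so $d=K-1$. Estimation to a small error $\varepsilon$ thus takes on the order of $K^2/\varepsilon^2$ subjects per arm. For unbounded count outcomes, no estimator has any rate at all distributions.

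By contrast, the assumption-free bounds on this probability are extrema of differences of the marginal CDFs (Fan and Park, 2010). By (2), they need only $O(1/\varepsilon^2)$ subjects, whatever $K$ is.

### 5.2 Functions of ICDE and ICRE

**Corollary 2.** *Let $h:\mathbb R\to\mathbb R$ be Borel and bounded on compact sets, and let $N_1=N_0=N$. Consider rates that hold at every fixed pair of compactly supported marginals.*

*(A). For $0<\beta\le1$, $\mathbb E^U[h(Y_1-Y_0)]$ can be estimated at rate $O_p(N^{-\beta/2})$ if and only if $h$ is locally $\beta$-Hölder.*

*(B). $\mathbb E^L[h(Y_1-Y_0)]$ can be estimated at rate $O_p(N^{-1/2})$ if and only if $h$ has locally bounded variation.*

*The same statements hold for $h(Y_1/Y_0)$, with $h$ and the outcomes on $(0,\infty)$.*

The two assumptions play symmetric roles in identification, but not in estimation. The value of the CDF of ICDE or ICRE at a given threshold has the root-$N$ rate under countercomonotonicity. Under comonotonicity, it has no polynomial rate.

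### 5.3 Sharp bounds

When $g$ is supermodular or submodular, $\mathbb E^U[g]$ and $\mathbb E^L[g]$ are the sharp bounds in Theorem 3 of Kawakami and Tian (2026). Estimating them requires neither continuity of $g$ nor compact supports.

**Corollary 3.** *If $g$ is supermodular or submodular, the minimax risks for $\mathbb E^U[g]$ and $\mathbb E^L[g]$ are, up to universal constants,*
$$\Lambda_1(1)N_1^{-1/2}+\Lambda_0(1)N_0^{-1/2}.$$
*For the $p$-th moment of ICRE, with $p>0$ and outcomes in $[a,b]\subset(0,\infty)$, both coefficients equal $(b/a)^p-1$.*

## 6 Exceptions to Comonotonicity and Observational Data

### 6.1 Sensitivity to exceptions

Suppose comonotonicity holds once a fraction $\varepsilon$ of the population is removed. That is, the joint law is $P=(1-\varepsilon)P_c+\varepsilon P_e$, with $P_c$ comonotonic and $P_e$ arbitrary. Let $\mathrm{Bias}(\varepsilon)$ be the supremum of $|\mathbb E_P[g]-T(F)|$ over such laws, where $F$ denotes the marginals of $P$.

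Masten and Poirier (2020) study a related relaxation that mixes copulas. There the two components share their marginals, so the bias is at most $\varepsilon\operatorname{osc}g$. When the exceptions have their own marginals, it can be much larger.

**Theorem 3.** *For $0<\varepsilon\le1$,*
$$\max_x\{\omega_x(\varepsilon)-\varepsilon\Lambda_x(1)\}\le\mathrm{Bias}(\varepsilon)\le66\min_x\omega_x(\varepsilon).$$
*Hence, up to universal constants, the minimax risk with $N$ subjects per arm is $\mathrm{Bias}(N^{-1/2})+N^{-1/2}\operatorname{osc}g$.*

In particular, a uniformly consistent estimator exists exactly when $\mathrm{Bias}(\varepsilon)\to0$ as $\varepsilon\to0$.

### 6.2 Estimation with covariates

Suppose we observe $(W,X,Y)$, with $Y_x$ independent of $X$ given $W$ and $e_x(W)=\mathbb P(X=x\mid W)>0$. Let $M_x(\cdot\mid w)$ be the law of $Y$ given $X=x$ and $W=w$.

Let $\hat e_x\ge\eta$, with $0<\eta\le1$, and a probability kernel $\hat M_x$ on $\Omega_x$ be fitted on separate data. We treat them as fixed. Suppose a known number $\gamma$ satisfies, for both arms,

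$$\mathbb E\Big[\Big|\frac{e_x(W)}{\hat e_x(W)}-1\Big|\ \mathrm{TV}\big(M_x(\cdot\mid W),\hat M_x(\cdot\mid W)\big)\Big]\le\gamma. \tag{6}$$

Following augmented inverse probability weighting (Robins et al., 1994), attach to each observation the signed measure

$$\nu_x=v_x\,\delta_Y+(1-v_x)\hat M_x(\cdot\mid W),\qquad v_x=\mathbb I(X=x)/\hat e_x(W),$$

where $\delta_Y$ is the point mass at $Y$. We split the sample as in Chernozhukov et al. (2018). Let $\bar\nu_x$ and $\bar\nu_x'$ be the averages of $\nu_x$ over two independent i.i.d. samples of size $n$. For $0<\alpha<1$, put $\varepsilon=\gamma+18/(\alpha\eta\sqrt n)$ and proceed as follows.

1. Form the pilot CDFs $\tilde F_x(y)=\min\{1,\sup_{z\le y}\bar\nu_x((-\infty,z])\}$.
2. Build $\varphi_1,\varphi_0$ from Lemma 3 at $(\tilde F,\varepsilon)$.
3. Output $\hat T_{\rm DR}=\int\varphi_1\,d\bar\nu_1'+\int\varphi_0\,d\bar\nu_0'$.

**Theorem 4.** *If $\varepsilon\le1$, then with probability at least $1-\alpha$,*
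$$|\hat T_{\rm DR}-T(F)|\le17\{\omega_1(\varepsilon)+\omega_0(\varepsilon)\}.$$

The left side of (6) is at most $\eta^{-1}$ times the product of the two $L^2$ nuisance errors, and it vanishes when the propensity score is known. If $\gamma=O(n^{-1/2})$ and $\alpha,\eta$ are fixed, the estimator attains the optimal order of a randomized experiment. This holds for every $g$ and for $W$ of any dimension.

## 7 Conclusion

Staircase sums determine which joint expectations can be estimated once they are identified. Finite staircases give the minimax error (Theorem 1) and the sensitivity to exceptions (Theorem 3). Infinite staircases give the rates at fixed marginals (Theorem 2). At fixed marginals, no estimator guarantees a better rate than ITS, so slow rates are a property of the target itself.

The results have limitations. The constants are not optimized, so confidence intervals based on Theorem 1(A) are conservative. The hard marginals in our lower bounds are discrete, and restrictions on the marginals may allow faster rates. Unbounded functions under moment conditions, and a version of Theorem 4 that adapts to unknown $\gamma$, are not treated here.

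## Appendix A. Proofs

Where the two arms are symmetric, we give the argument for arm 1. We use the elementary fact that $\|F_x'-F_x\|_\infty\le s$ implies

$$Q_x(u-s)\le Q_x'(u)\le Q_x(u+s), \tag{7}$$

where each inequality holds whenever its arguments lie in $(0,1)$.

### Proof of Lemma 1

Put $q=(1-k\delta)/2\ge1/4$. Both laws place mass $q$ at each of $(a_0,b_1)$ and $(a_k,b_k)$. In addition, for $i=1,\dots,k$, the law $P^+$ places mass $\delta$ at $(a_i,b_i)$, and $P^-$ places mass $\delta$ at $(a_{i-1},b_i)$. Each support is totally ordered. The second marginals agree, and the expectations of $g$ differ by $\delta S$.

On the indices $0,\dots,k$, the first marginals have weights

$$(q,\delta,\dots,\delta,q+\delta)\quad\text{and}\quad(q+\delta,\delta,\dots,\delta,q).$$

Their KL divergence, in either direction, is $\delta\log(1+\delta/q)\le4\delta^2$. If some of the $a_i$ coincide, merging them cannot increase the divergence. ∎

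### Proof of Lemma 2

Write the rectangles as $[a_i,a_i']\times[b_i,b_i']$. Both staircases use the points $a_1,a_1',a_2,\dots,a_j'$, and both take the step from $a_i'$ to $a_{i+1}$ at level $b_i'$. For the step from $a_i$ to $a_i'$, the first uses whichever of $b_i,b_i'$ gives the larger increment, and the second uses the other. These two increments differ by $|\Delta_i|$. In both staircases the levels are nondecreasing. ∎

### Proof of Lemma 3

Let $m=\max\{1,\lfloor1/(2\varepsilon)\rfloor\}$. Then $\min\{\varepsilon,1\}\le1/m\le4\varepsilon$. Therefore, for $\varepsilon'\le\varepsilon$,

$$\min\{\varepsilon',1\}\Lambda_x(m)\le\omega_x(\varepsilon'),\qquad \Lambda_x(m)/m\le\omega_x(1/m)\le4\omega_x(\varepsilon). \tag{8}$$

**Construction.** For $1\le j\le m$, let $a_j=Q_1((j-\frac12)/m)$ and $b_j=Q_0((j-\frac12)/m)$. Put $a_0=b_0=-\infty$ and $a_{m+1}=b_{m+1}=\infty$. For $0\le j\le m$, define the cells

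$$I_j=\Omega_1\cap[a_j,a_{j+1}],\qquad J_j=\Omega_0\cap[b_j,b_{j+1}].$$

Set $\varphi_1(a_1)=0$ and $\varphi_0(b_1)=g(a_1,b_1)$. Extend these functions cell by cell, requiring that

$$\varphi_1-g(\cdot,b_{\max\{j,1\}})\ \text{ is constant on }I_j,\qquad \varphi_0-g(a_{\min\{j+1,m\}},\cdot)\ \text{ is constant on }J_j .$$

Consecutive cells share exactly one point, so this defines two Borel functions.

We have $R(a_1,b_1)=0$, and $R(a_j,b_j)=R(a_{j+1},b_j)=R(a_{j+1},b_{j+1})$ for $1\le j<m$. It follows that

$$R=0\ \text{ on }\ I_j\times\{b_{\max\{j,1\}}\}\ \text{ and on }\ \{a_{\min\{j+1,m\}}\}\times J_j,\qquad 0\le j\le m. \tag{9}$$

**(A).** Any difference $\varphi_1(y')-\varphi_1(y)$ is the sum of a staircase with at most one step for each of the levels $b_1,\dots,b_m$. Hence $\operatorname{osc}\varphi_1\le\Lambda_1(m)$. Likewise $\operatorname{osc}\varphi_0\le\Lambda_0(m)$. Now apply (8).

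**(B).** By (9), every $z$ has some $a$ with $R(a,z)=0$. Therefore

$$|R(y,z)|\le|g(y,z)-g(a,z)|+\operatorname{osc}\varphi_1\le2\Lambda_1(m).$$

The same argument gives $|R|\le2\Lambda_0(m)$. Apply (8) again.

**(C).** For $1\le j\le m$, let $B_j=(I_{j-1}\cup I_j)\times(J_{j-1}\cup J_j)$. Let $c_j$ be the supremum of $|\Delta|$ over rectangles in $B_j$. Note that $R$ and $g$ have the same cross differences.

Fix $(y,z)\in B_j$. By (9), some $b\in J_{j-1}\cup J_j$ has $R(y,b)=R(a_j,b)=0$. Hence $|R(y,z)-R(a_j,z)|\le c_j$. Similarly, some $a\in I_{j-1}\cup I_j$ has $R(a,z)=R(a,b_j)=0$. Since $R(a_j,b_j)=0$, this gives $|R(a_j,z)|\le c_j$. Thus $|R|\le2c_j$ on $B_j$.

Choosing one rectangle from each $B_j$ with $j$ odd produces a chain, and the same holds for $j$ even. Each chain has at most $\lceil m/2\rceil$ members, and $2\lceil m/2\rceil-1\le m$. Lemma 2 therefore gives

$$\sum_{j=1}^mc_j\le4\min_x\Lambda_x(m).$$

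For $u\in(\frac{j-1}m,\frac jm)$, we have $(Q_1'(u),Q_0'(u))\in B_j$. If $m=1$, this holds because $B_1$ is the whole space. Otherwise $\varepsilon\le1/(2m)$, and it follows from (7). Consequently,

$$\int_0^1|R(Q_1'(u),Q_0'(u))|\,du\le\frac2m\sum_jc_j\le\frac{8\min_x\Lambda_x(m)}m\le32\min_x\omega_x(\varepsilon).$$

The integral of $R(Q_1'(u),Q_0'(u))$ is the difference that appears in (C). ∎

### Proof of Theorem 1

If $r(t)=0$, then $g$ is constant and all claims are trivial. Assume otherwise, and put $\varepsilon_x=t/\sqrt{N_x}$.

**(A).** Apply Lemma 3 at the true $F$ with $\varepsilon=\max_x\varepsilon_x$. The functions $\varphi_x$ do not depend on the data. By (2), with probability at least $1-8e^{-2t^2}$, both arms satisfy

$$\|\hat F_x-F_x\|_\infty\le\varepsilon,\qquad\Big|\int\varphi_x\,d(\hat F_x-F_x)\Big|\le\min\{\varepsilon_x,1\}\operatorname{osc}\varphi_x\le\omega_x(\varepsilon_x).$$

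On this event, Lemma 3(C) applies to both $F$ and $\hat F$. It gives

$$|\hat T-T(F)|\le r(t)+64\min_x\omega_x(\varepsilon)\le65\,r(t),$$

where the last step uses $\varepsilon\in\{\varepsilon_0,\varepsilon_1\}$.

**(B).** Choose an arm $x$ with $\omega_x(\varepsilon_x)\ge r(t)/2$. Choose a staircase for that arm with $\min\{\varepsilon_x,1/k\}|S|\ge4r(t)/9$. Apply Lemma 1 with $\delta=\frac12\min\{\varepsilon_x,1/k\}$.

The two values of $T$ are at least $2r(t)/9$ apart. The two laws of the data have KL divergence at most $4N_x\delta^2\le t^2$. An estimate cannot be at distance less than $r(t)/9$ from both values. By (3), one of the two error probabilities is at least $\frac14e^{-t^2}$.

**(C).** Part (B) at $t=1$ gives the lower bound $r(1)/(36e)\ge r(1)/100$. Since $r(t)\le t\,r(1)$ for $t\ge1$, part (A) gives

$$\mathbb E|\hat T-T(F)|\le65\,r(1)\Big(1+\int_1^\infty8e^{-2t^2}dt\Big)\le65(1+2e^{-2})\,r(1)\le83\,r(1).\qquad∎$$

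### Proof of Theorem 2

Write $w(k)=k\rho(1/k)$. This sequence is nondecreasing and at least $\rho(1)$. Markov's inequality shows that (ii) implies (i).

**(i) ⇒ (iii).** Suppose an infinite staircase violates (5). Its increments are bounded, so each of its tails also violates (5). We can therefore choose successive disjoint blocks of steps, with lengths $k_j$ and sums $S_j$, such that

$$|S_j|\ge j\,2^jw(k_j),\qquad j\ge1.$$

Since $|S_j|\le k_j\operatorname{osc}g$, we have $k_j\to\infty$.

Apply Lemma 1 to block $j$ with $\delta=1/(2k_j)$, and call the resulting laws $P_j^\pm$. For $\sigma\in\{+,-\}^{\mathbb N}$, define

$$P_\sigma=\sum_{j\ge1}2^{-j}P_j^{\sigma_j}.$$

The blocks are ordered, so $P_\sigma$ is comonotonic. Let $T_\sigma$ be its joint expectation.

Flipping $\sigma_j$ changes $T_\sigma$ by at least $j\rho(1/k_j)/2$. It affects only one marginal, and by convexity the KL divergence between the two versions of that marginal is at most $1/k_j^2$. For $N=k_j^2$, the divergence between the laws of the data is thus at most $1$.

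Given any estimators $\tilde T_N$, put

$$\pi_j(\sigma)=\mathbb P_\sigma\big(|\tilde T_{k_j^2}-T_\sigma|\ge j\rho(1/k_j)/4\big).$$

Let the signs $\sigma_j$ be independent and uniform. Conditioning on all signs except $\sigma_j$ and applying (3) gives $\mathbb E\,\pi_j(\sigma)\ge1/(4e)$. By the reverse Fatou lemma, some fixed $\sigma$ has $\limsup_j\pi_j(\sigma)>0$. At the marginals of this $P_\sigma$, the error is not $O_p(\rho(N^{-1/2}))$.

**(iii) ⇒ (ii).** Fix $F$, and put $G(u,v)=g(Q_1(u),Q_0(v))$ on $(0,1)^2$. Staircases for $G$ map to staircases for $g$, so $G$ satisfies (iii). Call an open interval $I\subseteq(0,1)$ *good* if the restriction of $G$ to $I\times I$ has staircase variation $O(w(k))$ for both arms. Open subintervals of good intervals are good.

*Step 1: a finite partition into good intervals.* We claim that every $u\in[0,1)$ has a good interval $(u,u+s)$. Otherwise, one arm fails the condition for all small $s$. For this arm, choose a finite staircase in $(u,u+s_1)^2$ with $|S|\ge w(k)$. All its coordinates exceed $u+s_2$ for some $s_2>0$. Next choose a staircase in $(u,u+s_2)^2$ with $|S|\ge2w(k)$, and continue in this way. Traverse each staircase downward and join them. The result is an infinite staircase that violates (5), which proves the claim.

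Symmetrically, every $u\in(0,1]$ has a good interval $(u-s,u)$. Finitely many of the resulting neighborhoods $(u-s,u+s)$ cover $[0,1]$. Cutting at their centers and endpoints partitions $(0,1)$ into good intervals $I_1,\dots,I_L$ and $L-1$ points.

*Step 2: localizing the function.* Let $\tilde G=G$ on $\bigcup_lI_l\times I_l$, and let $\tilde G=0$ elsewhere. Consider a staircase with $k$ steps for $\tilde G$. At most $2L$ steps have $a_{i-1}$ and $a_i$ in different parts of the partition, and each contributes at most $2\|g\|_\infty$. Any other step contributes zero unless $a_{i-1},a_i,b_i$ all lie in one $I_l$. For each $l$, such steps are consecutive, so together they contribute $O(w(k))$.

Thus $\tilde G$ has staircase variation at most $Cw(k)$ for both arms. For $\varepsilon\le1$, its moduli satisfy

$$\tilde\omega_x(\varepsilon)\le C\sup_k\min\{k\varepsilon,1\}\rho(1/k)\le C\rho(\varepsilon).$$

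The last inequality uses the monotonicity of $\rho$ when $1/k\le\varepsilon$, and that of $\rho(s)/s$ otherwise.

*Step 3: comparing the estimators.* Realize the sample from arm $x$ as the image under $Q_x$ of a uniform sample. Let $\Gamma_x$ be the empirical quantile function of that uniform sample. Then $\hat T=\int_0^1G(\Gamma_1(u),\Gamma_0(u))\,du$.

Apply Theorem 1(C) to $\tilde G$ with uniform marginals. Since $\int_0^1\tilde G(u,u)\,du=T(F)$, we obtain

$$\mathbb E\Big|\int_0^1\tilde G(\Gamma_1(u),\Gamma_0(u))\,du-T(F)\Big|\le83\,C\sum_x\rho(N_x^{-1/2}).$$

Let $\kappa=\max_x\sup_u|\Gamma_x(u)-u|$. By (2) and (7), $\mathbb E\kappa\le2\sum_xN_x^{-1/2}$. The functions $G$ and $\tilde G$ agree at $(\Gamma_1(u),\Gamma_0(u))$ unless $u$ is within $\kappa$ of a partition point. Hence the two integrals differ by at most $2L\|g\|_\infty\kappa$.

Since $\varepsilon\le\rho(\varepsilon)/\rho(1)$, this proves (ii) for $\hat T$. Inequality (1) extends it to ITS. ∎

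### Proof of Corollary 1

The increments of any staircase lie in $\{-1,0,1\}$. Cut the staircase into runs, ending each run when its own sum first reaches $\pm2$.

The box spanned by a completed run contains an active rectangle. Otherwise, every step of the run could be moved to a common level without changing its increment. The sum would then telescope to a number in $[-1,1]$. Active rectangles taken from different runs form a chain.

**(A).** There are at most $d$ completed runs, so $\Lambda_x(k)\le\min\{k,2d+1\}$. Conversely, Lemma 2 gives $\Lambda_x(2j-1)\ge j/2$ for every finite $j\le d$. Therefore

$$\tfrac14\min\{1,d\varepsilon\}\le\omega_x(\varepsilon)\le3\min\{1,d\varepsilon\},$$

and Theorem 1(C) applies.

**(B).** An infinite staircase with unbounded partial sums has infinitely many completed runs, and so yields an infinite active chain. If no such chain exists, (5) therefore holds with $\rho(\varepsilon)=\varepsilon$.

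If such a chain exists, apply the construction of Lemma 2 along it, reversing both orders if it runs downward. This gives two infinite staircases whose first $2j-1$ increments have sums differing by at least $j$. One of them has such a sum of absolute value at least $j/2$ for infinitely many $j$. It violates (5) whenever $\rho(0+)=0$. Both conclusions now follow from Theorem 2. ∎

### Proof of Corollary 2

We apply Theorem 2 on compact intervals. The statements for ratios follow by taking logarithms.

**(A).** If $h$ is locally $\beta$-Hölder, then on any compact box

$$|S|\le C\sum_i|a_i-a_{i-1}|^\beta\le C'k^{1-\beta}.$$

This is (5) for $\rho(\varepsilon)=\varepsilon^\beta$.

Conversely, suppose $h$ is not $\beta$-Hölder on any neighborhood of some point $s_*$. For $j\ge1$, let $\ell=2^{-j}$ and $H_j=[1-2\ell,1-\ell]$. Choose $s<t$ within $\ell/4$ of $s_*$ such that

$$|h(t)-h(s)|\ge j\,(4/\ell)^\beta(t-s)^\beta .$$

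Put $k=\lfloor\ell/(2(t-s))\rfloor\ge1$, so that $\ell/4\le k(t-s)\le\ell/2$. Define

$$b_i=\min H_j+\ell/4+(i-1)(t-s),\qquad a_i=b_i+t\quad(1\le i\le k),\qquad a_0=b_1+s.$$

This staircase lies in $(s_*+H_j)\times H_j$, and each of its increments equals $h(t)-h(s)$. Hence $|S|\ge jk^{1-\beta}$. Joining these staircases over $j$ gives a bounded infinite staircase that violates (5).

**(B).** The reflected function is $h(y+z)$. The increments of a staircase are then increments of $h$ over non-overlapping intervals. On a compact box, $|S|$ is therefore at most the variation of $h$ on a fixed compact interval. This proves sufficiency.

Conversely, suppose $h$ has infinite variation on every neighborhood of some $s_*$. Since $h$ is bounded near $s_*$, it has infinite variation on every interval $(s_*-s,s_*)$ or on every interval $(s_*,s_*+s)$. Hence there is a monotone sequence $t_i\to s_*$ with $\sum_i|h(t_i)-h(t_{i-1})|=\infty$. The signed partial sums are bounded, so the positive increments have infinite sum.

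Start at $(y,z)=(t_0,0)$ and let $y+z$ visit $t_1,t_2,\dots$ in turn. Move $y$ when the increment of $h$ is positive, and move $z$ otherwise. The moves of $y$ form a bounded infinite staircase with unbounded partial sums. ∎

### Proof of Corollary 3

For supermodular $g$, each increment of a nondecreasing staircase is nondecreasing in its level. Therefore

$$g(a_k,b_1)-g(a_0,b_1)\le S\le g(a_k,b_k)-g(a_0,b_k).$$

For submodular $g$, the inequalities are reversed. In both cases $\Lambda_x(k)=\Lambda_x(1)$ for all $k$, and Theorem 1(C) applies. Reflection exchanges the two classes and preserves $\Lambda_x(1)$.

The function $(y_1/y_0)^p$ is submodular. Its two oscillations are $(b^p-a^p)/a^p$ and $b^p(a^{-p}-b^{-p})$, and both equal $(b/a)^p-1$. ∎

### Proof of Theorem 3

**Upper bound.** Apply Lemma 3 at $(F,\varepsilon)$, and let $P^U$ be the comonotonic law with marginals $F$. The separable part of $g$ has the same expectation under $P$ and $P^U$. Hence

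$$\mathbb E_P[g]-T(F)=(1-\varepsilon)\mathbb E_{P_c}[R]+\varepsilon\,\mathbb E_{P_e}[R]-\mathbb E_{P^U}[R].$$

The marginal CDFs of $P_c$ are within $\varepsilon$ of $F$. By Lemma 3(C), the first and third terms are each at most $32\min_x\omega_x(\varepsilon)$ in absolute value. By Lemma 3(B), the second is at most $2\min_x\omega_x(\varepsilon)$.

**Lower bound.** Take a nondecreasing staircase for arm 1, and let $\delta=\min\{\varepsilon,1/k\}$. Let $P$ place mass $\delta$ at $(a_{i-1},b_i)$ for $2\le i\le k$, mass $\delta$ at $(a_k,b_1)$, and mass $1-k\delta$ at $(a_k,b_k)$. After the mass $\delta\le\varepsilon$ at $(a_k,b_1)$ is removed, the support is totally ordered. So $P$ has the required form.

The comonotonic law with the same marginals places mass $\delta$ at each $(a_i,b_i)$, $1\le i\le k$, and the remaining mass at $(a_k,b_k)$. Thus

$$|T(F)-\mathbb E_P[g]|=\delta\,\big|S-g(a_k,b_1)+g(a_0,b_1)\big|\ge\delta|S|-\varepsilon\Lambda_1(1).$$

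Taking the supremum over staircases proves the lower bound.

**The minimax risk.** We have $\varepsilon\Lambda_x(1)\le\omega_x(\varepsilon)$ and $\operatorname{osc}g\le\Lambda_1(1)+\Lambda_0(1)\le2\operatorname{osc}g$. For $\varepsilon=N^{-1/2}$, the two bounds therefore give

$$r(1)/2\le\mathrm{Bias}(\varepsilon)+\varepsilon\operatorname{osc}g\le34\,r(1).$$

Theorem 1(C) completes the proof. ∎

### Proof of Theorem 4

**Ordinary means.** For bounded Borel $f$, conditional exogeneity gives

$$\mathbb E\int f\,d\nu_x-\int f\,dF_x=\mathbb E\Big[\Big(\frac{e_x(W)}{\hat e_x(W)}-1\Big)\int f\,d(M_x-\hat M_x)(\cdot\mid W)\Big].$$

By (6), this bias is at most $\gamma\operatorname{osc}f$ in absolute value. The measure $\nu_x$ has total mass one, and $|\int f\,d\nu_x|\le1/\eta$ when $0\le f\le1$. Hence $\int f\,d\bar\nu_x'$ has standard deviation at most $\operatorname{osc}f/(\eta\sqrt n)$.

**The pilot.** Let $H_x(y)=\bar\nu_x((-\infty,y])$. For each observation $i$, draw an independent random sign $\sigma_i$ and an auxiliary outcome $Y^{*(i)}\sim\hat M_x(\cdot\mid W^{(i)})$. Symmetrization and Jensen's inequality give

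$$\mathbb E\|H_x-\mathbb EH_x\|_\infty\le\frac2n\,\mathbb E\sup_y\Big|\sum_i\sigma_iv_x^{(i)}\mathbb I(Y^{(i)}\le y)\Big|+\frac2n\,\mathbb E\sup_y\Big|\sum_i\sigma_i(1-v_x^{(i)})\mathbb I(Y^{*(i)}\le y)\Big|.$$

Condition on everything except the signs, and sort the outcomes. Each supremum is then at most the largest absolute partial sum of $n$ independent centered terms bounded by $1/\eta$. By Doob's $L^2$ inequality, its expectation is at most $2\sqrt n/\eta$. Therefore

$$\mathbb E\|H_x-\mathbb EH_x\|_\infty\le\frac{8}{\eta\sqrt n}.$$

The function $\tilde F_x$ is a CDF. Its increments are dominated by the positive part of $\bar\nu_x$, so it is concentrated on $\Omega_x$. Since $F_x$ is nondecreasing and at most one, $\|\tilde F_x-F_x\|_\infty\le\|H_x-F_x\|_\infty$. The bias bound and Markov's inequality now give

$$\mathbb P(\|\tilde F_x-F_x\|_\infty>\varepsilon)\le8\alpha/18 .$$

**Conclusion.** Given the first sample, the functions $\varphi_x$ are fixed. The bounds for ordinary means and Markov's inequality give

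$$\mathbb P\Big(\Big|\int\varphi_x\,d(\bar\nu_x'-F_x)\Big|>\varepsilon\operatorname{osc}\varphi_x\Big)\le\alpha/18 .$$

The four exceptional events have total probability at most $\alpha$. Outside them, Lemma 3(A) and (C) apply with base $\tilde F$ and $F'=F$. They yield

$$|\hat T_{\rm DR}-T(F)|\le32\min_x\omega_x(\varepsilon)+\omega_1(\varepsilon)+\omega_0(\varepsilon)\le17\{\omega_1(\varepsilon)+\omega_0(\varepsilon)\}.\qquad∎$$
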